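# A Direct Proof of the Efficiency Bounds for Aggregative Charging Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paccagnan, Parise and Lygeros bounded the price of anarchy of aggregative charging games with $M$ agents and uniformly bounded convex constraint sets. Their proof compares Nash with Wardrop equilibria through variational inequalities. We prove their three theorems, with the same constants, without this comparison. For Lipschitz prices and an optimal cost bounded away from zero, two elementary inequalities show that the price of anarchy is i) $1+O(1/M)$ for symmetric positive definite linear prices and for a positive monomial price common to all time slots; ii) at most $\alpha(\mathcal L)+O(1/M)$ for nonnegative, nondecreasing slot prices from a class with finite anarchy value $\alpha(\mathcal L)$. Conversely, take at least two slots and a common positive, strictly increasing $C^1$ price that is not a monomial. For a suitable base demand, one line segment then defines games whose price of anarchy equals a constant greater than one for all large $M$.

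## I. Introduction

When the price of electricity responds to total demand, electric vehicles that minimize their own bills are playing a game. Steering the fleet to an equilibrium is useful only if the equilibrium is nearly as cheap as a centrally planned schedule. Ma, Callaway and Hiskens [2] established this for large homogeneous fleets. Deori, Margellos and Prandini [3] treated heterogeneous fleets with diagonal linear prices, box constraints and a prescribed total charge. For that model their potential function argument gives an error of order $1/M$.

Paccagnan, Parise and Lygeros [1] (see also [4, Ch. 5]) allowed arbitrary convex constraints and proved three theorems, one for each of three families of prices. We know of no other proof of these theorems in full. Their argument characterizes Wardrop equilibria and social optima by variational inequalities, and invokes existence and uniqueness theory for the solutions. It then imports from [5] a bound on the distance between Nash and Wardrop equilibria. Their counterexample for non-monomial prices needs a two-dimensional constraint set and a second use of that bound.

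This paper proves all three theorems without these tools. Its contributions are the following.

1. Every upper bound of [1] follows from one inequality on unilateral deviations and one inequality on the price. For Lipschitz prices and bounded constraint sets, combining them gives an additive error of order $1/M$, with no strong monotonicity. The error in [1] has order $1/\sqrt M$.
2. Under strong monotonicity, moving a short distance from the equilibrium towards the optimum recovers the exact constant of [1] for every $M$. No Wardrop equilibrium has to be produced.
3. The counterexample becomes a prisoner's dilemma on a line segment. For large $M$ its equilibrium and optimum are the two endpoints, so there is no limit to analyze.

Two statements of [1] need a precise reading. The lower bound on the optimal cost must be positive (Remark 3), and the base demand in the counterexample cannot be arbitrary (Remark 2). We show that both conditions are necessary.

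Several ingredients are known. Bounding equilibrium costs directly, by treating agents as approximate price takers, is the method of Feldman et al. [6], who obtain a $1/M$ rate for unsplittable routing. Lemma 1 mirrors [5, Prop. 2], which shows that Wardrop equilibria are approximate Nash equilibria. The price inequality for heterogeneous prices is due to Correa, Schulz and Stier-Moses [7]. The role of monomials goes back to Dafermos and Sparrow [8], and from [1] we keep the idea of asking whether price and marginal social cost are parallel. The step along a segment in Lemma 2 is in the spirit of Minty's trick [9].

***Organization.*** Section II sets up the game, Section III states the results, and Section IV applies them to vehicle charging. The Appendices contain the proofs, which rely on no cited result.

***Notation.*** The norm is Euclidean, $e_t$ is the $t$-th unit vector, and $\mathbf 1$ is the vector of ones. Vector inequalities are componentwise.

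## II. Problem formulation

Agent $i\in\{1,\dots,M\}$ selects $x^i$ from a nonempty closed convex set $\mathcal X^i\subseteq\mathbb R^n$. Let $\mathcal X=\prod_i\mathcal X^i$. Given a base demand $d\in\mathbb R^n_{\ge0}$, the *load* of a profile $x\in\mathcal X$ is
$$v=d+\frac1M\sum_{i=1}^M x^i .$$
The set $\mathcal K$ of all loads is convex. For a price function $p$ with values in $\mathbb R^n$, agent $i$ pays $p(v)^\top x^i$.

### A. Equilibria and social optimum

**Definition 1.** A profile $x$ with load $v$ is a *Nash equilibrium* if, for all $i$ and all $y^i\in\mathcal X^i$,
$$p(v)^\top x^i\le p\Big(v+\frac{y^i-x^i}{M}\Big)^{\!\top} y^i .$$

**Definition 2.** A profile $x$ with load $v$ is a *Wardrop equilibrium* if $p(v)^\top x^i\le p(v)^\top y^i$ for all $i$ and all $y^i\in\mathcal X^i$.

**Definition 3.** The *social cost* is $J(v)=p(v)^\top v$, and $J^*=\inf_{\mathcal K}J$. A profile whose load attains $J^*$ is a *social optimizer*.

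We write $v_{\rm N}$ and $v_{\rm W}$ for the load of an arbitrary Nash or Wardrop equilibrium.

## III. Price of anarchy for finite and large populations

Consider one game for each $M$. The data $p$ and $d$ are fixed, while the sets $\mathcal X^i$ may change with $M$. The *price of anarchy* is
$$\mathrm{PoA}_M=\sup_{v_{\rm N}}J(v_{\rm N})/J^*\ \ge 1 .$$
As in [1], this notation presupposes a Nash equilibrium. The convexity hypotheses of [1] guarantee one [10], but our bounds do not use them. The constants below are independent of $M$.

**Assumption 1.** Every point of every $\mathcal X^i$ has norm at most $R$, and $p$ is $L_p$-Lipschitz on $\mathcal K$.

**Assumption 2.** The cost $J$ is $L_{\rm S}$-Lipschitz on $\mathcal K$. For some $\mu>0$ and all $v,w\in\mathcal K$,
$$(p(v)-p(w))^\top(v-w)\ge\mu\|v-w\|^2 .$$

**Assumption 3.** There is $\hat J>0$ such that $J^*\ge\hat J$ in every game.

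Assumptions 1 and 2 are among the hypotheses under which [1] bounds Nash equilibria. The monotonicity constant $\mu$ is called $\alpha$ there. Our error term is
$$E_M(\lambda)=\min\Big\{\frac{2\lambda L_pR^2}{M},\ \frac{c}{\sqrt M}\Big\},\qquad c=RL_{\rm S}\sqrt{2L_p/\mu},$$
where we set $c=\infty$ if Assumption 2 is not made. The second entry is exactly the error term of [1]. Theorems 1–3 are numbered as in that paper.

### A. Linear prices

**Theorem 1.** *Let $p(v)=Cv$ with $C$ symmetric and positive definite.*

a) *Every Wardrop equilibrium is a social optimizer.*

b) *Under Assumption 1, $J^*\le J(v_{\rm N})\le J^*+E_M(2)$. If Assumption 3 also holds, then $1\le\mathrm{PoA}_M\le1+E_M(2)/\hat J$, and $\mathrm{PoA}_M\to1$.*

**Remark 1.** The order $1/M$ cannot be improved. Take $n=2$, $p(v)=v$, $d=0$, $M$ even and $\delta=2/(2M+3)$. Give half of the agents the segment from $(3,1)$ to $(4-\delta,0)$. Give the others its mirror image under exchange of coordinates. Assumptions 1–3 hold.

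If all agents choose the first endpoint, the load is $(2,2)$. Each agent's cost is convex along its segment, with initial derivative $-2\delta+(2-3\delta)/M=0$, so this is a Nash equilibrium. The second endpoints give the load $(2-\delta/2)\mathbf 1$. Hence $\mathrm{PoA}_M\ge(1-\delta/4)^{-2}\ge1+1/(2M+3)$.

### B. Nonlinear homogeneous prices

**Theorem 2.** *Let $p(v)=(f(v_1),\dots,f(v_n))$ with $f:\mathbb R_{>0}\to\mathbb R_{>0}$, and let $d>0$. Call $f$ a monomial if $f(y)=ay^k$ for some $a,k>0$.*

a) *Suppose $f(y)=ay^k$ is a monomial, all $\mathcal X^i\subseteq\mathbb R^n_{\ge0}$, and Assumption 1 holds. Then $J(v_{\rm N})\le J^*+E_M(k+1)$. For any $\hat J$ as in Assumption 3, for instance $\hat J=J(d)$, we have $1\le\mathrm{PoA}_M\le1+E_M(k+1)/\hat J$. In particular $\mathrm{PoA}_M\to1$.*

b) *Suppose $n\ge2$, and $f$ is $C^1$, strictly increasing and not a monomial. Choose any $d>0$ such that $f$ is not a monomial on $(\min_td_t,\infty)$; this holds whenever $\min_td_t$ is small enough. Then there are a segment $\bar{\mathcal X}\subset\mathbb R^n_{>0}$ and $\gamma>1$ such that the games with $\mathcal X^i=\bar{\mathcal X}$ for all $i$ have $\mathrm{PoA}_M=\gamma$ for all large $M$.*

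**Remark 2.** In [1, Lemma 2] the vector $d$ is allowed to vary, so it is part of the counterexample. Part b) identifies exactly which $d$ work. Indeed, if $f$ is a monomial on $(\min_td_t,\infty)$, then $p$ agrees with a monomial price at every load, and part a) applies.

The segment in b) is compact, convex, positive and independent of $M$, so it meets the requirements of [1] on constraint sets. The remaining hypotheses of [1, Thm. 2b] are conditions on $f$, of which we use only those listed.

### C. Nonlinear heterogeneous prices

Let $\mathcal L$ be a class of continuous nondecreasing functions $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. Following [7], let $\beta=\beta(\mathcal L)\in[0,1]$ be the least nonnegative number such that
$$(l(s)-l(r))\,r\le\beta\,s\,l(s)\qquad\text{for all }l\in\mathcal L,\ r,s\ge0. \tag{1}$$
When $s\,l(s)=0$ the left side is nonpositive, so $\beta$ is the supremum of ratios used in [1]. The *anarchy value* [7], [11] is $\alpha(\mathcal L)=1/(1-\beta)$. We take $\beta<1$, since otherwise the bounds are void.

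**Theorem 3.** *Let $p(v)=(l_1(v_1),\dots,l_n(v_n))$ with all $l_t\in\mathcal L$, and let all $\mathcal X^i\subseteq\mathbb R^n_{\ge0}$.*

a) *Every Wardrop equilibrium satisfies $J(v_{\rm W})\le\alpha(\mathcal L)J^*$.*

b) *Under Assumption 1, $J^*\le J(v_{\rm N})\le\alpha(\mathcal L)J^*+E_M(\alpha(\mathcal L))$. If Assumption 3 also holds, then $1\le\mathrm{PoA}_M\le\alpha(\mathcal L)+E_M(\alpha(\mathcal L))/\hat J$, and $\limsup_M\mathrm{PoA}_M\le\alpha(\mathcal L)$.*

We write $\limsup$ because the games for different $M$ are unrelated, so a limit need not exist.

**Remark 3.** The statements in [1] assume $J^*>\hat J\ge0$ and then divide by $\hat J$. We read this as $\hat J>0$, because with $\hat J=0$ the asymptotic claims of Theorems 1 and 3 are false. The reason is that a game can be padded with idle agents, and splittable games with few agents can exceed the anarchy value (cf. [12]).

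Explicitly, take $n=12\le M$, $p(v)=v$ and $d=0$. Give agent $i\le12$ the segment from $\mathbf 1+8e_i$ to $17e_i$, and give the others $\{0\}$. The first endpoints form a Nash equilibrium, since each active agent's cost is convex along its segment with initial derivative $(29\cdot8-11\cdot21)/M>0$. Thus $J^*>0$, yet $\mathrm{PoA}_M\ge(20/17)^2>4/3=\alpha(\{y\mapsto y\})$.

## IV. Application to electric vehicle charging

In [1, Sec. IV], each vehicle has a required total charge, bounds on its charging rate, and possibly ramping limits. These constraints are closed and convex. If no rate exceeds $\bar x$, we can take $R=\bar x\sqrt n$. We normalize the production capacities to one.

For the cubic tariff considered there, Theorem 2a) bounds the excess cost of every Nash equilibrium by $8L_pR^2/M$.

The other tariff in [1] equals $0.15$ in some slots and $0.15y$ in the rest. It is not strongly monotone once charge can be shifted between two flat-rate slots, so the finite-population bound of [1] does not cover it. Theorem 3 does. Here $L_p=0.15$, and $(s-r)r\le s^2/4$ gives $\beta=1/4$. Therefore
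$$J(v_{\rm N})\le\tfrac43J^*+0.4\,R^2/M .$$

## V. Conclusions

The efficiency bounds of [1] can be read off from the definition of a Nash equilibrium and one inequality on the price. For Lipschitz prices in the three families and uniformly bounded constraint sets, the additive error is of order $1/M$. Strong monotonicity serves only to reproduce the original constant.

## Appendix A: Two estimates on the load

**Lemma 1 (Deviations).** *Let $v=v_{\rm W}$ and $\varepsilon=0$. Alternatively, under Assumption 1, let $v=v_{\rm N}$ and $\varepsilon=2L_pR^2/M$. Then*
$$p(v)^\top(v-w)\le\varepsilon\qquad\text{for all }w\in\mathcal K. \tag{2}$$

*Proof.* Let $x$ be the equilibrium and $y$ a profile with load $w$. In the Nash case, a deviation of agent $i$ to $y^i$ moves the load within $\mathcal K$ by at most $2R/M$. Hence
$$p(v)^\top x^i\le p\Big(v+\frac{y^i-x^i}{M}\Big)^{\!\top}y^i\le p(v)^\top y^i+L_p\,\frac{2R}{M}\,R .$$
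In both cases, then, $p(v)^\top(x^i-y^i)\le\varepsilon$. Average over $i$. ∎

**Lemma 2 (Efficiency).** *Suppose that $J\ge0$ on $\mathcal K$ and that, for some $\rho\ge1$ and $\lambda>0$,*
$$J(v)\le\rho J(w)+\lambda\,p(v)^\top(v-w)\qquad\text{for all }v,w\in\mathcal K. \tag{3}$$
*Then $J(v_{\rm W})\le\rho J^*$. Under Assumption 1, also $J(v_{\rm N})\le\rho J^*+E_M(\lambda)$.*

*Proof.* Substituting (2) into (3) gives $J(v)\le\rho J^*+\lambda\varepsilon$. This is the Wardrop bound, and it is the Nash bound with the first entry of $E_M(\lambda)$.

For the second entry, let Assumption 2 hold and let $v=v_{\rm N}$. We may assume $\varepsilon>0$. Put $r=\sqrt{\varepsilon/\mu}$, so that $L_{\rm S}r=c/\sqrt M$. Given $w\in\mathcal K$, it suffices to find $u\in\mathcal K$ with $\|u-v\|\le r$ and $J(u)\le\rho J(w)$, for then $J(v)\le\rho J(w)+L_{\rm S}r$.

If $\|w-v\|\le r$, take $u=w$. Otherwise let $u$ be the point of the segment $[v,w]$ at distance $r$ from $v$. By strong monotonicity and (2),
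$$p(u)^\top(v-u)\le p(v)^\top(v-u)-\mu r^2\le0 .$$
Since $u-w$ is a positive multiple of $v-u$, we get $p(u)^\top(u-w)\le0$. Now (3), applied to $u$ and $w$, gives $J(u)\le\rho J(w)$. ∎

## Appendix B: Proofs of Theorems 1, 2 and 3

In all three settings $J\ge0$. By Lemma 2, the additive bounds therefore follow once (3) is checked. Dividing them by $J^*\ge\hat J$ gives the statements on $\mathrm{PoA}_M$.

**Proof of Theorem 1.** The function $J(v)=v^\top Cv$ is convex and $\nabla J=2p$. The tangent inequality $J(v)\le J(w)+\nabla J(v)^\top(v-w)$ is (3) with $(\rho,\lambda)=(1,2)$. ∎

**Proof of Theorem 2.** **a)** The function $J(v)=a\sum_tv_t^{k+1}$ is convex on $\mathbb R^n_{>0}$ and $\nabla J=(k+1)p$. The tangent inequality is (3) with $(\rho,\lambda)=(1,k+1)$. Also $J^*\ge J(d)>0$, because every load is at least $d$.

**b)** Let $\eta(y)=yf'(y)/f(y)$. On an interval, $\eta\equiv k$ exactly when $f(y)y^{-k}$ is constant, and then $k>0$ because $f$ is strictly increasing. So $f$ is a monomial on an interval exactly when $\eta$ is constant there. In particular $\eta$ takes different values at two points, and any $d$ with $\min_td_t$ below both is admissible.

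Fix an admissible $d$, and relabel the slots so that $d_1=\min_td_t$. Choose any $v_t>d_t$ for $t\ge2$, and then $v_1>d_1$ with $\eta(v_1)\ne\eta(v_2)$. Since
$$\partial_tJ(v)=(1+\eta(v_t))\,p_t(v),\qquad p_t(v)>0,$$
the vectors $p(v)$ and $\nabla J(v)$ are linearly independent. So some $h\in\mathbb R^n$ has $p(v)^\top h=2$ and $\nabla J(v)^\top h=-1$. By continuity there is $\delta>0$ such that every point $w$ of the segment $S=\{v+sh:0\le s\le\delta\}$ satisfies
$$w>d,\qquad p(w)^\top h\ge1,\qquad\nabla J(w)^\top h<0 .$$

Give every agent the set $\bar{\mathcal X}=S-d$, so that $\mathcal K=S$ for every $M$. Write $x^i=v-d+s_ih$, and let $w$ be the load. Then
$$\frac{\partial}{\partial s_i}\big[p(w)^\top x^i\big]=p(w)^\top h+\frac1M\sum_tf'(w_t)\,h_t\,x^i_t\ \ge\ 1-\frac BM ,$$
where $B$ bounds the absolute value of the sum over the compact set $S\times\bar{\mathcal X}$.

For $M>B$, the choice $s_i=0$ is thus strictly dominant, and the unique Nash equilibrium has load $v$. But $J$ is positive and strictly decreasing along $S$. Hence
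$$\mathrm{PoA}_M=\gamma:=\frac{J(v)}{J(v+\delta h)}>1\qquad\text{for all }M>B. \qquad ∎$$

**Proof of Theorem 3.** Summing (1) over the slots, with $s=v_t$ and $r=w_t$, gives $p(v)^\top w\le J(w)+\beta J(v)$. Therefore
$$(1-\beta)J(v)\le J(w)+p(v)^\top(v-w),$$
which is (3) with $\rho=\lambda=\alpha(\mathcal L)$. ∎

## References

[1] D. Paccagnan, F. Parise and J. Lygeros, "On the efficiency of Nash equilibria in aggregative charging games," *IEEE Control Systems Letters*, vol. 2, no. 4, 2018. arXiv:1803.02583.

[2] Z. Ma, D. S. Callaway and I. A. Hiskens, "Decentralized charging control of large populations of plug-in electric vehicles," *IEEE Transactions on Control Systems Technology*, vol. 21, no. 1, 2013.

[3] L. Deori, K. Margellos and M. Prandini, "Price of anarchy in electric vehicle charging control games: When Nash equilibria achieve social welfare," *Automatica*, vol. 96, 2018. arXiv:1612.01342.

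[4] D. Paccagnan, *Distributed control and game design: From strategic agents to programmable machines*, doctoral thesis, ETH Zürich. arXiv:1901.06287.

[5] D. Paccagnan, B. Gentile, F. Parise, M. Kamgarpour and J. Lygeros, "Nash and Wardrop equilibria in aggregative games with coupling constraints," *IEEE Transactions on Automatic Control*, vol. 64, no. 4, 2019. arXiv:1702.08789.

[6] M. Feldman, N. Immorlica, B. Lucier, T. Roughgarden and V. Syrgkanis, "The price of anarchy in large games," *Proc. STOC*, 2016. arXiv:1503.04755.

[7] J. R. Correa, A. S. Schulz and N. E. Stier-Moses, "Selfish routing in capacitated networks," *Mathematics of Operations Research*, vol. 29, no. 4, 2004.

[8] S. C. Dafermos and F. T. Sparrow, "The traffic assignment problem for a general network," *Journal of Research of the National Bureau of Standards*, vol. 73B, 1969.

[9] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, 1962.

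[10] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave n-person games," *Econometrica*, vol. 33, no. 3, 1965.

[11] T. Roughgarden, "The price of anarchy is independent of the network topology," *Journal of Computer and System Sciences*, vol. 67, no. 2, 2003.

[12] T. Roughgarden and F. Schoppmann, "Local smoothness and the price of anarchy in splittable congestion games," *Journal of Economic Theory*, vol. 156, 2015.
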